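\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Proof of the Maximum Principle for Hydro-Electric Cascades with Uncontrolled Spillways}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the necessary conditions of optimality obtained by de Pinho, Ferreira and Smirnov for the periodic operation of a hydro-electric cascade with uncontrolled spillways. An explicit formula corrects any process that spills slightly below the maximum volume, while keeping its control and its periodicity. It follows that an optimal process also solves a linear problem in which the spill is a control. Separation of convex sets then gives all the conditions, including the original nontriviality condition. No approximating sequences or compactness arguments are used. We also obtain the sign of the multiplier of the upper volume bound outside the support of the spill. An example shows that this sign may fail on the support.
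\end{abstract}

\section{Introduction}

A cascade of reservoirs with reversible turbines stores energy: water is pumped up when electricity is cheap and is released when it is expensive. If a dam has a spillway without gates, the operator cannot decide when to spill. Water passes over the crest only when the reservoir is full. The spill and the stored volume are then tied by a complementarity condition, and the set of admissible processes is, in general, not convex, although the dynamics is linear.

Profit maximization for cascades has been treated numerically in \cite{Kor,Rib}, and sufficient conditions of optimality are the subject of \cite{FRS}. Necessary conditions for uncontrolled spillways were established by de Pinho, Ferreira and Smirnov \cite[Theorem 4]{PFS}. Their proof, the only one known to us, adapts the exponential penalty method that they had developed for sweeping processes \cite{PFS19}. It introduces smooth problems depending on three parameters, proves existence and convergence of their solutions, applies the Pontryagin maximum principle, bounds the variation of the adjoint functions, and passes to the limit three times.

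Here, we prove the same theorem, for the same problem, without approximating the dynamics. We allow a reservoir to spill when it lacks at most a volume $r$ of being full. In a cascade of $n$ reservoirs, such premature spills can be postponed in a way that changes each volume by at most $nr$. Hence, if we raise the minimum volumes by $nr$ and charge a suitable price for $r$, the new freedom brings no gain. Fixing the times at which spilling is allowed makes the constraints convex, and the theorem becomes the Lagrange multiplier rule for a single linear problem. Apart from elementary real analysis, we use only separation of convex sets and the Riesz representation theorem.

The ingredients have a long history. The formula that postpones the spill is Skorokhod's reflection \cite{Sko}, taken over the infinite past as in Loynes' construction \cite{Loy}; see \cite{Kin} for dams and \cite{HL} for periodic queues. Charging for the violation of a constraint in proportion to a Lipschitz constant is exact penalization \cite[Proposition 2.4.3]{Cla}. An exact penalization technique was used by Hermosilla and Palladino \cite{HP} to derive a maximum principle for sweeping processes. Fixing the active pattern is usual in programs with complementarity constraints \cite{SS}, and the derivation of measure multipliers by separation goes back to Dubovitskii and Milyutin \cite{DM}. Our contribution is the reduction in Lemmas \ref{repair} and \ref{linear}, which combines these ideas for a periodic cascade with lower volume bounds.

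Sec.~2 fixes the notation and recalls the problem. The reduction is described in Sec.~3. The theorem and an example are in Sec.~4, and Sec.~5 closes the discussion. All three lemmas and the theorem are proved in the Appendix.

\section{Notation and problem statement}

We first set our conventions for measures and then recall the model of \cite{PFS}.

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm in $R^n$, and $B^*$ for the transpose of a matrix $B$. Inequalities between vectors are componentwise. Relations involving elements of $L_1$ or $L_\infty$ hold almost everywhere (a.e.). The symbols $C$ and $AC$ refer to continuous and absolutely continuous functions.

Elements of $BV([0,T],R^n)$ have bounded variation and are right-continuous on $]0,T[$. Such a function $p$ defines a measure $dp$ on $[0,T]$ by $dp([0,t])=p(t)-p(0)$, $t>0$; atoms at the end-points are allowed. For $y\in AC([0,T],R^n)$, integration by parts reads
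\begin{equation}\label{parts}
\int_{[0,T]}\langle y,dp\rangle=\langle p(T),y(T)\rangle-\langle p(0),y(0)\rangle-\int_0^T\langle p,\dot y\rangle\,dt .
\end{equation}

\subsection{Problem statement}

The reservoirs are numbered $1,\ldots,n$. Those discharging directly into reservoir $i$ form a set $J(i)\subset\{1,\ldots,i-1\}$, and the sets $J(i)$ are pairwise disjoint. If $j\in J(i)$, we write $i=J^{-1}(j)$. The cascade is encoded by the matrix $B$ (equal to $I-{\cal M}$ in the notation of \cite{PFS}) for which
$$
(Bz)_i=z_i-\sum_{j\in J(i)}z_j,\qquad (B^*p)_i=p_i-p_{J^{-1}(i)} .
$$
A term with index $J^{-1}(i)$ is zero when no reservoir lies below $i$.

The unknowns are the turbined or pumped flows $u\in L_\infty([0,T],R^n)$, the volumes $V\in AC([0,T],R^n)$ and the spills $s\in L_\infty([0,T],R^n)$. The problem is
\begin{eqnarray}
&&\Phi(u,V)=\int_0^T c(t)\langle Bu,S^{-1}V+h\rangle\,dt\rightarrow\max,\label{P1}\\
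&&\dot V=A-B(u+s),\quad u\in U=[u^m,u^M],\quad s\geq0,\label{P2}\\
&&V(0)=V(T),\quad V\leq V^M,\label{P3}\\
&&s_i(V_i-V_i^M)=0,\quad i=1,\ldots,n,\label{P4}\\
&&V\geq V^m.\label{P5}
\end{eqnarray}
The inflows $A$, the elevations $h$ and the bounds $u^m,u^M,V^m,V^M$ are vectors in $R^n$. The diagonal matrix $S$ contains the base areas $S_i>0$. The price $c$ is any integrable function.

\section{Preliminary results}

In this section, we replace condition \eqref{P4} by linear inequalities and state the multiplier rule that applies to the resulting problem.

\subsection*{Postponing the spill}

The first lemma turns an approximate form of \eqref{P4} into the exact one.

\begin{lemma}\label{repair}
Let $(u,V,s)$ satisfy \eqref{P2} and \eqref{P3}, and let $r\geq0$. Suppose that, for every $i$, $s_i=0$ a.e. on the set $\{t: V_i(t)<V_i^M-r\}$. Then there is a process $(u,\tilde V,\tilde s)$, with the same control, satisfying \eqref{P2} -- \eqref{P4} and
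$$
|\tilde V_i(t)-V_i(t)|\leq nr,\qquad t\in[0,T],\quad i=1,\ldots,n .
$$
\end{lemma}

See the Appendix for the proof.

\subsection*{Auxiliary problem}

Fix an optimal process $(\hat u,\hat V,\hat s)$ of \eqref{P1} -- \eqref{P5}. Let $E_i\subset[0,T]$ be the support of the measure $\hat s_i\,dt$. This set is compact, possibly empty, and $\hat s_i=0$ a.e. outside it. By \eqref{P4} and the continuity of $\hat V_i$, we have $\hat V_i=V_i^M$ on $E_i$. Put
$$
a=cB^*(S^{-1}\hat V+h),\qquad g=cS^{-1}B\hat u,\qquad
K=n\|c\|_{L_1}\max_{w\in U}\sum_{i=1}^n\frac{|(Bw)_i|}{S_i}.
$$

Let $X$ be the convex set of all $x=(u,V,s,r)$ such that $(u,V,s)$ satisfies \eqref{P2}, $s\leq2\hat s$, and $r$ is a nonnegative number. On $X$, consider the linear problem
\begin{eqnarray}
&&f(x)=\int_0^T\big(\langle a,u-\hat u\rangle+\langle g,V-\hat V\rangle\big)dt-Kr\rightarrow\max,\label{L1}\\
&&V_i(t)-V_i^m-nr\geq0,\quad t\in[0,T],\label{L2}\\
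&&V_i^M-V_i(t)\geq0,\quad t\in[0,T],\label{L3}\\
&&V_i(t)-V_i^M+r\geq0,\quad t\in E_i,\label{L4}\\
&&V(T)-V(0)=0,\label{L5}
\end{eqnarray}
where $i=1,\ldots,n$. Here $s$ is an ordinary control.

\begin{lemma}\label{linear}
The point $\hat x=(\hat u,\hat V,\hat s,0)$ solves problem \eqref{L1} -- \eqref{L5}.
\end{lemma}

This is deduced from Lemma \ref{repair} in the Appendix.

\subsection*{Multiplier rule}

The last lemma is the classical Fritz John rule for affine data. To keep the paper self-contained, its proof is also included in the Appendix.

\begin{lemma}\label{rule}
Let $X$ be a convex set, let $Q$ be a compact metric space, and let $f:X\to R$, $G:X\to C(Q,R)$ and $H:X\to R^n$ be affine. Suppose that $\hat x$ maximizes $f$ subject to $G(x)\geq0$, $H(x)=0$, and that $f(\hat x)=0$. Then there exist $\lambda\geq0$, a finite Borel measure $m\geq0$ on $Q$ and $\nu\in R^n$, not all zero, such that $\int_QG(\hat x)\,dm=0$ and
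\begin{equation}\label{lag}
\lambda f(x)+\int_QG(x)\,dm+\langle\nu,H(x)\rangle\leq0\qquad\mbox{for all }x\in X .
\end{equation}
\end{lemma}

\section{Necessary conditions of optimality}

Assertions (i) -- (vi) below are Theorem 4 of \cite{PFS}, written with the matrix $B$. Assertion (vii) is a by-product of our proof.

\begin{theorem}\label{main}
For every global optimal solution $(\hat u,\hat V,\hat s)$ of problem \eqref{P1} -- \eqref{P5}, there are $\lambda\geq0$ and $\mu,\xi,p\in BV([0,T],R^n)$ such that, for $i=1,\ldots,n$:
\begin{enumerate}
\item[(i)] $\displaystyle dp_i=d\xi_i-\lambda c\,\frac{\hat u_i-\sum_{j\in J(i)}\hat u_j}{S_i}\,dt-d\mu_i$;
\item[(ii)] $(\hat V_i-V_i^M)d\xi_i=0$, \ $(\hat V_i-V_i^m)d\mu_i=0$, \ $d\mu_i\geq0$, \ $\mu_i(0)=0$;
\item[(iii)] $p(0)=p(T)$;
\item[(iv)] $\hat s_i(p_i-p_{J^{-1}(i)})=0$ a.e.;
\item[(v)] $\lambda+|p(T)|+\sum_{j=1}^n\mu_j(T)=1$;
\item[(vi)] for almost all $t$, the vector $\hat u(t)$ maximizes
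$$
-\langle p(t),Bw\rangle+\lambda c(t)\langle Bw,S^{-1}\hat V(t)+h\rangle
$$
over $w\in U$;
\item[(vii)] $d\xi_i\geq0$ on $[0,T]\setminus E_i$, where $E_i$ is the support of $\hat s_i\,dt$.
\end{enumerate}
\end{theorem}

The proof, given in the Appendix, consists in applying Lemma \ref{rule} to the auxiliary problem. The next example shows that $E_i$ has to be excluded in (vii), even when the price is positive.

\subsection*{Example}

Take $n=2$, $J(2)=\{1\}$, $T=1$, $c\equiv1$, $S_1=S_2=1$, and
$$
A=(3,0),\quad h=(2,0),\quad U=[0,2]\times[0,1],\quad V^m=(0,0),\quad V^M=(1,1).
$$
For an admissible process, $\dot V_1\geq1$ a.e. where $V_1<1$, and $\dot V_1=0$ a.e. where $V_1=1$. Periodicity forces $V_1\equiv1$, so $u_1+s_1=3$. The same argument then gives $V_2\equiv1$. The profit equals $\int_0^1(2u_1+u_2)dt$, whence $\hat u=(2,1)$, $\hat s=(1,2)$ and $E_1=E_2=[0,1]$. The conditions of the theorem hold with
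$$
\lambda=1,\qquad p=\mu=0,\qquad \xi(t)=(2t,-t).
$$
No choice of multipliers has $d\xi\geq0$. Indeed, (ii) gives $\mu=0$, and (i) and (iii) give $\xi(1)-\xi(0)=\lambda(2,-1)$. If $d\xi\geq0$, then $\lambda=0$ and $d\xi=0$, so $p$ is constant. By (iv) it vanishes, contrary to (v).

\section{Conclusions}

The necessary conditions of \cite{PFS} follow from the multiplier rule for one linear problem. The discontinuous behavior of the spillways is dealt with in Lemma \ref{repair}, before any adjoint variable appears. The signed measure $d\xi$ is the difference of two ordinary multipliers: one keeps a reservoir from exceeding its capacity, and the other keeps it full while it spills.

\section*{Appendix}

{\em Proof of Lemma \ref{repair}}.
Extend $V$ and $s$ to $R$ with period $T$; the extension of $V$ is Lipschitz. Define $n_i=1+\sum_{j\in J(i)}n_j$. Since the sets $J(i)$ are disjoint, $n_i$ counts reservoir $i$ and each reservoir upstream of it once, so $n_i\leq n$.

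We look for the new process in the form
$$
\tilde V=V+Bz,\qquad \tilde s=s-\dot z,
$$
where $z_i$, the water held back at dam $i$, is Lipschitz, $T$-periodic and satisfies $0\leq z_i\leq n_ir$. Any such $z$ preserves the differential equation and the periodicity, and gives $|\tilde V_i-V_i|\leq nr$. It remains to achieve
\begin{equation}\label{goal}
\tilde V_i\leq V_i^M,\qquad \tilde s_i\geq0,\qquad \tilde s_i(\tilde V_i-V_i^M)=0 .
\end{equation}

Suppose that the functions $z_j$, $j<i$, have been chosen, and set
$$
b=V_i^M-V_i+\sum_{j\in J(i)}z_j\geq0,\qquad\mbox{so that}\qquad V_i^M-\tilde V_i=b-z_i .
$$
If $s_i=0$ a.e., then $z_i=0$ gives \eqref{goal}. Otherwise, let $L(t)=\int_0^ts_i\,d\tau$ and define
\begin{equation}\label{z}
z_i(t)=\inf_{\tau\leq t}\big(b(\tau)+L(t)-L(\tau)\big).
\end{equation}
Writing $\tau=t-\theta$, $\theta\geq0$, we see that $z_i$ is an infimum of nonnegative $T$-periodic functions with a common Lipschitz constant. Hence it is nonnegative, $T$-periodic and Lipschitz.

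The choice $\tau=t$ in \eqref{z} gives $z_i\leq b$, that is, $\tilde V_i\leq V_i^M$.

The closed periodic set $\{V_i\geq V_i^M-r\}$ is nonempty, because $s_i$ is not a.e. zero. Let $\tau$ be its last point in $]-\infty,t]$. Then $s_i=0$ a.e. on $]\tau,t]$, and \eqref{z} gives the required bound
$$
z_i(t)\leq b(\tau)\leq r+\sum_{j\in J(i)}n_jr=n_ir .
$$

Finally, $\tilde s_i$ is the derivative of
$$
L(t)-z_i(t)=\sup_{\tau\leq t}\big(L(\tau)-b(\tau)\big).
$$
This running supremum of a continuous function is nondecreasing, so $\tilde s_i\geq0$. It is constant near every $t$ at which it exceeds $L(t)-b(t)$, that is, at which $\tilde V_i(t)<V_i^M$. This proves \eqref{goal} and completes the induction. $\Box$

\bigskip

{\em Proof of Lemma \ref{linear}}.
The point $\hat x$ is feasible, and $f(\hat x)=0$. Let $x=(u,V,s,r)\in X$ satisfy \eqref{L2} -- \eqref{L5}. Since $0\leq s_i\leq2\hat s_i$, we have $s_i=0$ a.e. outside $E_i$. In view of \eqref{L3} -- \eqref{L5}, Lemma \ref{repair} applies. The process $(u,\tilde V,\tilde s)$ that it provides satisfies $\tilde V_i\geq V_i-nr\geq V_i^m$, by \eqref{L2}, and is therefore admissible for \eqref{P1} -- \eqref{P5}. By the choice of $K$,
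$$
\Phi(u,V)-Kr\leq\Phi(u,\tilde V)\leq\Phi(\hat u,\hat V).
$$
The feasible set of the auxiliary problem is convex, so we may replace $x$ here by $\hat x+\theta(x-\hat x)$, $0<\theta\leq1$. This yields
$$
\theta f(x)+\theta^2\int_0^Tc\,\langle B(u-\hat u),S^{-1}(V-\hat V)\rangle\,dt\leq0 .
$$
As $\theta$ is arbitrarily small, $f(x)\leq0$. $\Box$

\bigskip

{\em Proof of Lemma \ref{rule}}.
The convex set $\{(f(x),G(x)):x\in X,\ H(x)=0\}$ does not meet the open convex cone of pairs in $R\times C(Q,R)$ with both entries strictly positive. By the Hahn--Banach and Riesz theorems, there are $\lambda_0\geq0$ and a finite measure $m_0\geq0$, not both zero, such that
$$
\varphi(x):=\lambda_0f(x)+\int_QG(x)\,dm_0\leq0\qquad\mbox{whenever }x\in X,\ H(x)=0 .
$$
Thus the convex set $\{(\varphi(x),H(x)):x\in X\}\subset R^{1+n}$ does not meet the ray $]0,\infty[\,\times\{0\}$. Disjoint convex sets in finite dimension can always be separated. So there is $(\kappa,\nu)\neq0$ with $\kappa\geq0$ and $\kappa\varphi+\langle\nu,H\rangle\leq0$ on $X$. The triple $(\lambda,m,\nu)=(\kappa\lambda_0,\kappa m_0,\nu)$ is nonzero and satisfies \eqref{lag}. At $x=\hat x$, this gives $\int_QG(\hat x)\,dm\leq0$, and equality holds because $G(\hat x)\geq0$. $\Box$

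\bigskip

{\em Proof of Theorem \ref{main}}.
By Lemma \ref{linear}, we may apply Lemma \ref{rule} to problem \eqref{L1} -- \eqref{L5}. Here $Q$ is the disjoint union of $2n$ copies of $[0,T]$ and of $E_1,\ldots,E_n$, the map $G$ collects the left-hand sides of \eqref{L2} -- \eqref{L4}, and $H(x)=V(T)-V(0)$. We obtain $\lambda$, $\nu$ and nonnegative measures $d\mu_i$, $d\alpha_i$, $d\beta_i$, attached to \eqref{L2}, \eqref{L3}, \eqref{L4}, respectively. These multipliers are not all zero. We extend $d\beta_i$ by zero outside $E_i$ and take $\mu(0)=\alpha(0)=\beta(0)=0$. Define $\xi,p\in BV([0,T],R^n)$ by
$$
\xi=\alpha-\beta,\qquad dp=d\xi-\lambda g\,dt-d\mu,\qquad p(T)=\nu .
$$
Then (i) and (vii) hold by construction. The equality $\int_QG(\hat x)\,dm=0$ shows that $d\mu_i$ is concentrated on $\{\hat V_i=V_i^m\}$ and $d\alpha_i$ on $\{\hat V_i=V_i^M\}$. The latter set contains $E_i$, so (ii) holds.

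Subtracting this equality from \eqref{lag}, and writing $y=V-\hat V$, we get
$$
\lambda\int_0^T\langle a,u-\hat u\rangle\,dt-\int_{[0,T]}\langle y,dp\rangle+\langle p(T),y(T)-y(0)\rangle+\rho r\leq0
$$
for all $x\in X$, where
$$
\rho=\sum_{i=1}^n\big(\beta_i(T)-n\mu_i(T)\big)-\lambda K .
$$
Since $\dot y=-B(u-\hat u)-B(s-\hat s)$, formula \eqref{parts} turns this into
\begin{eqnarray}
&&\int_0^T\langle\lambda a-B^*p,u-\hat u\rangle\,dt-\int_0^T\langle B^*p,s-\hat s\rangle\,dt\nonumber\\
&&\qquad+\,\langle p(0)-p(T),y(0)\rangle+\rho r\leq0 .\label{var}
\end{eqnarray}

In $X$, the quantities $u$, $s$, $y(0)$ and $r$ can be chosen independently. We vary one at a time, keeping the others at their values at $\hat x$.
\begin{itemize}
\item Take $u_i=u_i^M$ where $(\lambda a-B^*p)_i>0$, and $u_i=u_i^m$ elsewhere. This control maximizes $\langle\lambda a-B^*p,\cdot\rangle$ over $U$ pointwise. The first integrand in \eqref{var} is then nonnegative and must vanish a.e., which is (vi).
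\item Take $s_i=\hat s_i\big(1-{\rm sign}\,(B^*p)_i\big)$. Then $\sum_i\int_0^T\hat s_i|(B^*p)_i|\,dt\leq0$, which is (iv).
\item Take $y(0)=p(0)-p(T)$. This gives (iii).
\item Take $r=1$. This gives $\rho\leq0$.
\end{itemize}

Suppose that $\lambda+|p(T)|+\sum_i\mu_i(T)=0$. Then $\lambda$, $\nu$ and $\mu$ vanish, and $\rho\leq0$ gives $\beta=0$. Hence $dp=d\alpha$, and $\alpha(T)=p(T)-p(0)=0$ by (iii). So all the multipliers vanish, a contradiction. Dividing $(\lambda,\mu,\xi,p)$ by the positive number $\lambda+|p(T)|+\sum_i\mu_i(T)$, we obtain (v) and preserve the other assertions. $\Box$

\end{document}
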